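# Necessary and Sufficient Optimality Conditions and Matrix Multipliers for Generic Smooth Bilevel Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** The leader of a bilevel problem may profit from driving a nonconvex follower to a point where the usual constraint qualifications fail. We study optimistic problems of arbitrary dimension with $C^r$ data ($r\ge3$), inequality constraints and uniformly bounded lower level feasible sets. Starting from the max–min reformulation of Gadhi and Dempe, we give explicit conditions that are necessary and sufficient for local optimality for a residual set of data. For one upper level objective, they characterize all local solutions. For several, they characterize the local solutions of the Hiriart-Urruty scalarization for a residual set of reference points. The Lagrange multiplier attached to the follower's optimality is a matrix. With $n_1$ leader variables, it is built from at most $1+\sqrt{n_1}$ multipliers of the follower. For every $\kappa\ge2$, there is an open set of problems with $n_1\le13\kappa^2$ in which $\kappa$ of them are needed. Thus even weak stationarity for the Karush–Kuhn–Tucker reformulation is not generic. Partial calmness of the combined program, known to be generic for $n_1=1$, fails on an open set for $n_1=2$.

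**Keywords** Bilevel programming · Multiobjective optimization · Optimality conditions · Genericity · Partial calmness

## 1 Introduction

In a bilevel problem, a leader optimizes under the requirement that a follower solve a parametric problem to global optimality. A basic question is which multiplier rule such a problem obeys. Smoothness alone does not prevent pathological behavior [5]. One must therefore either assume a constraint qualification or ask what holds for generic data.

Mirrlees [19] observed that a nonconvex follower cannot be replaced by first-order conditions, and he added terms for the follower's other global solutions. Dempe [8] gave necessary and sufficient conditions when the follower's solution is unique and stable. Ye and Zhu introduced partial calmness for the value function reformulation [22], and later for the combined program, which also contains the follower's Karush–Kuhn–Tucker (KKT) conditions [23]. Gadhi and Dempe [11] treated multiobjective problems by means of a max–min function $\Psi$, which is Lipschitz without any lower level qualification. They sought a single level problem satisfying the Mangasarian–Fromovitz condition, and stated a multiplier rule under an Abadie condition. The first condition cannot hold for their problem, because $\Psi\ge0$ wherever the follower's constraints are satisfied. For recent work on regularity assumptions, see [2, 15].

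The generic theory is well developed for a scalar leader variable. In that case, Jongen and Shikhman [16] classified the local forms of the problem and derived optimality criteria. Bressan and Jiang [7] proved stability results, and Ke, Yao, Ye and Zhang [17] proved that partial calmness of the combined program is generic. Jongen and Shikhman also explained why their classification does not extend to higher dimensions, and suggested that solutions may avoid higher singularities. Allende and Still [1] studied generic KKT reformulations, which are only relaxations when the follower is nonconvex.

We determine generic optimality conditions in all dimensions, assuming neither convexity nor a constraint qualification. From [11] we take the symmetric treatment of the follower's objective and constraints. We show that, at the leader's solutions, the follower generically satisfies a second-order sufficient condition and an Abadie equality holds for a suitable cone. This gives necessary and sufficient conditions (Theorem 3.1) and a rule with a matrix multiplier (Theorem 3.2). The KKT reformulation and the combined program allow only matrices of rank at most one, whereas arbitrarily large ranks occur on open sets (Theorem 4.1).

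Two ideas are borrowed. Our cone is a Fritz John version of the auxiliary problem of second-order sensitivity analysis [6, 21], and Lemmas 3.1 and 3.3 adapt the estimates of that theory. Step 2 of Lemma 3.4 is a parametric form of the generic strict complementarity principle of [4, 9].

Section 2 collects known results. Section 3 establishes the optimality conditions, Section 4 shows that the classical ones fail on open sets, and Section 5 concludes.

## 2 Preliminaries

Vector inequalities are componentwise, $\mathbf 1$ is the vector of ones, and $K(M,w)$ is the contingent cone to $M$ at $w$. For the maximum norm, the signed distance of Hiriart-Urruty [14] to the negative orthant is $\Delta(c)=\max_ic_i$.

For a matrix $A$ with rows $a_i$, $i\in I$, set
$$\Lambda:=\{\lambda\in\mathbb R^I_+:A^T\lambda=0,\ \mathbf 1\cdot\lambda=1\},\qquad C:=\{d:Ad\le0\}.$$
Let $I_+$ be the union of the supports of the elements of $\Lambda$. Let $A_+$ be the submatrix with these rows and $\rho$ its rank. Put $L:=\ker A_+^T\subset\mathbb R^{I_+}\subset\mathbb R^I$ and $D:=\ker A_+$.

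**Proposition 2.1** [18]

(a) *The system $Ae+c<0$ (respectively, $\le0$) has a solution $e$ iff $\lambda\cdot c<0$ (respectively, $\le0$) for all $\lambda\in\Lambda$.*

(b) *If $\Lambda\ne\emptyset$, there are $\lambda^*\in\Lambda$, positive on $I_+$, and $d^*\in D$ with $a_id^*<0$ for $i\notin I_+$. Hence $L=\operatorname{span}\Lambda$ and $D=\operatorname{span}C$.*

For $\tilde A$ near $A$, write $\tilde A_+$ in blocks for the splittings $D^\perp\oplus D$ and $L^\perp\oplus L$, and put
$$R(\tilde A):=\tilde A_{22}-\tilde A_{21}\tilde A_{11}^{-1}\tilde A_{12}.$$
Then $R(\tilde A)=0$ iff $\operatorname{rank}\tilde A_+=\rho$. The derivative of $R$ at $A$ sends $B$ to the bilinear form $\lambda^TBd$ on $L\times D$.

If $A^\nu\to A$ and $R(A^\nu)=0$, then the two kernels converge. By (b), the set $I_+$ is unchanged for large $\nu$, and every $\lambda\in\Lambda$ is a limit of points $\lambda^\nu\in\Lambda^\nu$.

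Now let $H=\max_ih_i$ be a maximum of finitely many $C^3$ functions. At a point $z$, let $I$ be the set of active indices and $a_i=\nabla h_i(z)$. Put
$$Q(d,e):=(d^T\nabla^2h_i(z)e)_{i\in I},\qquad Q(d):=Q(d,d),\qquad\sigma(d):=\max_{\lambda\in\Lambda}\lambda\cdot Q(d).$$
We call $z$ *simple* if $I_+=I$, $\Lambda$ is a singleton $\{\lambda\}$, and $\sigma>0$ on $D\setminus\{0\}$.

**Proposition 2.2** [6, 10]

(a) *At a local minimizer of $H$, one has $\Lambda\neq\emptyset$ and $\sigma\ge0$ on $C$.*

(b) *Let $h(u,z)$ be of class $C^3$, and let $z$ be simple for $u=\bar u$. For $u$ near $\bar u$, the minimum $m_z(u)$ of $H(u,\cdot)$ over a small closed ball around $z$ is attained at exactly one point, which is simple. The function $m_z$ is $C^2$, and $\nabla m_z(\bar u)=\sum_i\lambda_i\nabla_uh_i(\bar u,z)$. This persists under $C^3$-small changes of $h$, which change $m_z$ continuously in $C^2$.*

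**Proposition 2.3** [3] *Sets defined from semialgebraic sets by first-order formulas are semialgebraic. A semialgebraic set with empty interior is nowhere dense. A semialgebraic multifunction with nonempty values has a semialgebraic selection. A semialgebraic map on an open set is $C^\infty$ on an open dense subset.*

We also use Hermite interpolation: polynomials of degree at most $3M$ realize arbitrary 2-jets at $M$ distinct points.

## 3 Necessary and Sufficient Optimality Conditions

Let $X\subset\mathbb R^{n_1}$ and $\Theta\subset\mathbb R^{n_2}$ be closed balls, and write $u=(x,y)$. We study
$$(\mathrm P)\qquad\mathbb R^n_+\text{-Minimize }F(u)\quad\text{subject to}\quad G(u)\le0,\ \ y\in S(x),$$
where $S(x):=\operatorname{argmin}\{f(x,z):z\in\Theta,\ g(x,z)\le0\}$. Here $F$, $G$ and $g$ have $n$, $p$ and $q$ components. The feasible set is denoted by $\bar S$.

Fix $r\in\{3,4,\dots,\infty\}$. Let $\mathcal D$ be the set of data $P=(F,G,f,g)$ of class $C^r$ on $X\times\Theta$ for which $g\le0$ has no solution on $X\times\operatorname{bd}\Theta$. This set is open in the $C^r$ topology, so it is a Baire space. The ball $X$ serves only as a domain: all solutions considered have $x\in\operatorname{int}X$.

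Following [11], put $h_0(u,z):=f(x,z)-f(x,y)$ and $h_s(u,z):=g_s(x,z)$, and define
$$H:=\max_{0\le i\le q}h_i,\qquad\Psi(u):=-\min_{z\in\Theta}H(u,z),\qquad E:=\{u:G(u)\le0,\ g(u)\le0,\ \Psi(u)\le0\}.$$
Then $\bar S\subset E$, and the set of pairs $(P,u)$ with $u\in E$ is closed. For a reference point $b\in\mathbb R^n$, consider
$$(\mathrm P_b)\qquad\text{Minimize }\Delta(F(u)-b)\quad\text{subject to}\quad u\in E.$$
Until Theorem 3.1 we absorb $b$ into $F$. We thus minimize $t$ over $\hat E:=\{w=(u,t):u\in E,\ F(u)\le t\mathbf 1\}$.

Let $\bar u\in E$ and $\bar w=(\bar u,\Delta(F(\bar u)))$. Call $z$ *tight* if $H(\bar u,z)=0$. Tight points lie in $\operatorname{int}\Theta$ and minimize $H(\bar u,\cdot)$, and $\bar y$ is one of them. Unless stated otherwise, the notation of Section 2 refers to $\bar y$. Thus $0\in I$, the set $\Lambda$ consists of the follower's normalized Fritz John multipliers, and $C$ is the follower's critical cone. Our first condition is:

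**(N1)** There are finitely many tight points, those different from $\bar y$ are simple, and $\sigma>0$ on $C\setminus\{0\}$.

Assume (N1). Let $c(w)$ list the functions $F_i(u)-t$ and $G_j(u)$ that vanish at $\bar w$, together with $-m_z(u)$ for the tight points $z\ne\bar y$. Let $A(u)$ have the rows $\nabla_yf(u)$ and $\nabla_yg_s(u)$, $s\in I\setminus\{0\}$. Define the $C^2$ map
$$\Phi(w):=\big(c(w),\ (g_s(u))_{s\in I\setminus\{0\}},\ R(A(u))\big).$$

For $v\in\mathbb R^I$, let $\Lambda_v:=\{\lambda\in\Lambda:\lambda\cdot v=0\}$. Let $\mathcal T(A,Q)$ be the cone of pairs $(v,B)$, with $v\le0$, $v_0=0$ and $B$ a matrix of the size of $A$, such that
$$\max_{\lambda\in\Lambda_v}\lambda\cdot\big(Bd+\tfrac12Q(d)\big)\ge0\quad\text{for all }d\in D\text{ with }v+Ad\le0.\tag{1}$$
Here $\max\emptyset=-\infty$. To a direction $\dot w=(\dot u,\dot t)$ we associate $v_0=0$, $v_s=\nabla g_s(\bar u)\cdot\dot u$ and $B=A'(\bar u)\dot u$. Set
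$$T^{Lin}:=\{\dot w:c'(\bar w)\dot w\le0,\ (v,B)\in\mathcal T(A,Q)\}.$$
Membership in $T^{Lin}$ depends only on $\Phi'(\bar w)\dot w$.

**Definition 3.1** The point $\bar u\in E$ is a *nondegenerate stationary point* if (N1) and the following conditions hold.

**(N2)** $\Phi'(\bar w)$ is surjective.

**(N3)** $\dot t=0$ on $\ker\Phi'(\bar w)$, and $\dot t>0$ on $T^{Lin}\setminus\ker\Phi'(\bar w)$.

**(N4)** The restriction of $t$ to the manifold $\{\Phi=0\}$ has a positive definite Hessian at $\bar w$.

The first two lemmas show that these conditions are sufficient and stable.

**Lemma 3.1** *Let $\bar u\in E$ satisfy (N1), and let $P^\nu\to P$ in $C^3$. Form $\Phi^\nu$ from $P^\nu$ with the same indices, balls and map $R$. Let $w^\nu\to\bar w$ with $\Phi^\nu(w^\nu)=0$.*

(a) *For large $\nu$, the point $u^\nu$ lies in $E^\nu$ and satisfies (N1). The active constraints, $I_+$, $\rho$ and the number of tight points are unchanged.*

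(b) *If $\dot w^\nu$ belongs to the cone $T^{Lin}$ of $P^\nu$ at $w^\nu$ and $\dot w^\nu\to\dot w$, then $\dot w\in T^{Lin}$.*

(c) *If $\tilde w^\nu\in\hat E^\nu$, $\varepsilon_\nu\downarrow0$ and $(\tilde w^\nu-w^\nu)/\varepsilon_\nu\to\dot w$, then $\dot w\in T^{Lin}$.*

*Proof* (a) Suppose that $z^\nu\to\bar y$, $z^\nu\ne y^\nu$ and $H^\nu(u^\nu,z^\nu)\le0$ along a subsequence. A limit $d$ of the normalized differences $z^\nu-y^\nu$ lies in $C$. For $\lambda\in\Lambda$, choose $\lambda^\nu\in\Lambda^\nu$ tending to $\lambda$. Then
$$0\ge\lambda^\nu\cdot h^\nu(u^\nu,z^\nu)=|z^\nu-y^\nu|^2\big(\tfrac12\lambda\cdot Q(d)+o(1)\big).$$
Thus $\sigma(d)\le0$, contrary to (N1). Hence $H^\nu(u^\nu,\cdot)>0$ on a fixed neighborhood of $\bar y$, except at $y^\nu$. Approximating the multipliers in the same way gives $\sigma^\nu>0$ on $C^\nu\setminus\{0\}$. Proposition 2.2(b) applies near the other tight points, and $H^\nu>0$ elsewhere by compactness.

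(b), (c) In both cases $c'(\bar w)\dot w\le0$ and $v\le0$. Suppose that (1) fails for some $d$. After adding a small multiple of $d^*$, we have
$$v_i+a_id<0\quad(i\in I\setminus I_+),\qquad\lambda\cdot\big(Bd+\tfrac12Q(d)\big)<0\quad(\lambda\in\Lambda_v).\tag{2}$$
Choose $d^\nu\in D^\nu$ tending to $d$.

In case (b), $v^\nu+A^\nu d^\nu\le0$ for large $\nu$. A cluster point of the multipliers supplied by (1) then contradicts (2).

In case (c), let $J:=\{i\in I_+:v_i=0\}$. Proposition 2.1(a), applied to these rows, gives $e$ with $(Ae+Bd+\frac12Q(d))_i<0$ on $J$. Put $z^\nu:=\tilde y^\nu+\varepsilon_\nu d^\nu+\varepsilon_\nu^2e$. Since $h^\nu(\tilde u^\nu,\tilde y^\nu)\le0$,
$$h_i^\nu(\tilde u^\nu,z^\nu)\le\varepsilon_\nu^2\big(Ae+Bd+\tfrac12Q(d)\big)_i+o(\varepsilon_\nu^2)<0\qquad(i\in J).$$
For $i\in I\setminus J$, the left side equals $\varepsilon_\nu(v_i+a_id)+o(\varepsilon_\nu)<0$. The inactive components are negative too. This contradicts $\tilde u^\nu\in E^\nu$. □

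**Lemma 3.2** *Let $\bar u$ be a nondegenerate stationary point for $P$. There is a neighborhood of $\bar u$ in which $(\mathrm P_0)$ has exactly one minimizer, for all data $C^3$-close to $P$. This minimizer is a nondegenerate stationary point with the same active constraints, $I_+$, $\rho$ and number of tight points. It equals $\bar u$ for the data $P$ and tends to $\bar u$ as the data tend to $P$.*

*Proof* Let $P^\nu\to P$. By (N2)–(N4) and the implicit function theorem, $t$ has a unique minimizer $\bar w^\nu\to\bar w$ on $\{\Phi^\nu=0\}$ in a fixed neighborhood. There (N2), (N4) and the first part of (N3) hold. Lemma 3.1(a) gives feasibility and (N1). Lemma 3.1(b), applied to unit vectors normal to the manifold, gives the rest of (N3).

Suppose that $\tilde w^\nu\in\hat E^\nu\setminus\{\bar w^\nu\}$ tends to $\bar w$ and $\tilde t^\nu\le\bar t^\nu$. Then $\Phi^\nu(\tilde w^\nu)\ne0$. Let $w^\nu$ be a point of $\{\Phi^\nu=0\}$ nearest to $\tilde w^\nu$. A limit $\dot w$ of the normalized differences $\tilde w^\nu-w^\nu$ is orthogonal to $\ker\Phi'(\bar w)$, and it lies in $T^{Lin}$ by Lemma 3.1(c). So $\dot t>0$, and $\tilde t^\nu>t^\nu\ge\bar t^\nu$ along a subsequence, a contradiction. □

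For necessity we need an Abadie equality. Write $Q_\eta(d):=Q(d)-\eta|d|^2\mathbf 1$. Among the pairs $(A,Q)$ with given $I$, $I_+$ and $\rho$, consider those for which
$$\text{any }\rho\text{ rows of }A_+\text{ are independent},\qquad\mathcal T(A,Q)\subset\operatorname{cl}\bigcup_{\eta>0}\mathcal T(A,Q_\eta).\tag{3}$$
A pair is *typical* if it lies in the relative interior of this set.

Typical pairs form a dense semialgebraic set. Indeed, the first property in (3) is open and dense. If the second fails at $Q_s$, then some rational ball meets $\mathcal T(A,Q_s)$ but no $\mathcal T(A,Q_\eta)$ with $\eta>s$. Each ball does so for at most one $s$, so only countably many $s$ are exceptional. Now apply Proposition 2.3.

**Lemma 3.3** *If $\bar u\in E$ satisfies (N1), (N2) and (3), then $T^{Lin}=K(\hat E,\bar w)$.*

*Proof* Lemma 3.1(c) gives one inclusion. For the other, the contingent cone is closed. By (N2) and (3), it therefore suffices to treat $\dot w$ with $c'(\bar w)\dot w<0$ and $(v,B)\in\mathcal T(A,Q_\eta)$ for some $\eta>0$. Then $\Lambda_v\ne\emptyset$, and (1) is strict for $d\neq0$. Taking $d=se$ and $s\to\infty$ gives
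$$\max_{\lambda\in\Lambda_v}\lambda\cdot Q(e)\ge\eta|e|^2\qquad(e\in C).\tag{4}$$

By (N2), there is a $C^1$ map $u(\varepsilon,\tau)=\bar u+\varepsilon\dot u+O(\tau)+o(\varepsilon)$ with $g_s(u(\varepsilon,\tau))=\varepsilon v_s+\tau$ for $s\in I\setminus\{0\}$. Let $U$ be a compact neighborhood of $\bar y$ containing no other tight point. With $u=u(\varepsilon,\tau)$, put
$$H_{\varepsilon,\tau}(z):=\max\{h_0(u,z)+\tau,\ h_1(u,z),\dots,h_q(u,z)\}.$$

We claim the following: if $\varepsilon\downarrow0$, $0\le\tau\le\varepsilon$, $z\in U$ and $H_{\varepsilon,\tau}(z)\le0$, then $\tau=o(\varepsilon)$ and $\zeta:=z-y=o(\varepsilon)$.

Clearly $\zeta\to0$. Taylor's formula gives
$$\varepsilon v+\tau\mathbf 1+(A+\varepsilon B_\varepsilon)\zeta+\tfrac12Q(\zeta)\le o(|\zeta|^2),$$
where $B_\varepsilon$ is bounded, and tends to $B$ if $\tau=o(\varepsilon)$. We pass to subsequences as needed. If $|\zeta|/\varepsilon\to\infty$, then $\zeta/|\zeta|\to e\in C$. Multiplication by any $\lambda\in\Lambda_v$ gives $\lambda\cdot Q(e)\le0$, contrary to (4).

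So we may assume $\zeta/\varepsilon\to d$ and $\tau/\varepsilon\to\theta\ge0$, with $v+\theta\mathbf 1+Ad\le0$. Multiplication by $\lambda\in\Lambda_v$ shows that $\theta=0$ and that $a_id=0$ on the support of $\lambda$. These rows are dependent, so by (3) they span the row space of $A_+$. Hence $d\in D$. Multiplying the Taylor inequality by $\lambda/\varepsilon^2$ gives $\lambda\cdot(Bd+\frac12Q(d))\le0$ for all $\lambda\in\Lambda_v$. Thus $d=0$, which proves the claim.

Now $\min_UH_{\varepsilon,0}\le0$, and the claim gives $\min_UH_{\varepsilon,\varepsilon}>0$ for small $\varepsilon$. Choose $\tau\in[0,\varepsilon]$ with $\min_UH_{\varepsilon,\tau}=0$, and a minimizer $z_\varepsilon$. Put $u_\varepsilon:=(x(\varepsilon,\tau),z_\varepsilon)$. Then $g(u_\varepsilon)\le0$ and $f(u_\varepsilon)\le f(u)-\tau$, so $H(u_\varepsilon,\cdot)\ge H_{\varepsilon,\tau}\ge0$ on $U$.

By the claim, $w_\varepsilon:=(u_\varepsilon,\bar t+\varepsilon\dot t)=\bar w+\varepsilon\dot w+o(\varepsilon)$. Therefore $c(w_\varepsilon)<0$ and $w_\varepsilon\in\hat E$. □

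The next lemma is the main step.

**Lemma 3.4** *Let $N\ge3(n_1+n_2+2)$. Let $\mathcal D_N$ consist of the polynomial data in $\mathcal D$ of degree at most $N$ for which $G\le0$ has no solution on $\operatorname{bd}X\times\Theta$. For a dense set of data in $\mathcal D_N$, either $E$ is empty, or $(\mathrm P_0)$ has a unique global minimizer, which is a nondegenerate stationary point with a typical pair.*

*Proof* We proceed in six steps.

*Step 1: There are few tight points.* Let $M=n_1+n_2+1$, and fix $u$ and distinct points $z_1,\dots,z_M\ne y$. By interpolation, the values and $z$-gradients of $h$ at these points are independent linear functions of the data.

At a tight point with $j$ active indices, $j$ values vanish and $j$ gradients are dependent. This has codimension $j+\max\{0,n_2-j+1\}\ge n_2+1$. Since $M(n_2+1)>n_1+n_2+Mn_2$, the data admitting such a configuration of tight points form a semialgebraic set of positive codimension. Outside its closure, every $u\in E$ has at most $M$ tight points.

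*Step 2: A manifold of solutions.* It suffices to find suitable data in any nonempty open set $\mathcal U\subset\mathcal D_N$ on which Step 1 applies and $E\ne\emptyset$. Let $P_\xi$ be $P$ with the objectives $F_i-\xi\cdot u$. Take an open ball $\Omega$ of pairs $(P,\xi)$ with $P,P_\xi\in\mathcal U$, and set
$$\mathcal V(P,\xi):=\min\{t-\xi\cdot u:w\in\hat E(P)\}.$$
By Proposition 2.3 and the rank theorem, we may shrink $\Omega$ until the following hold.

- The function $\mathcal V$, a minimizer $w(P,\xi)$ and its tight points are $C^\infty$.
- The active constraints are constant, as are $I$, $I_+$ and $\rho$ at each tight point. The pair at $y$ is either always or never typical.
- The maps sending $(P,\xi)$ to $(P,w)$, to $(A,Q)$ and to $(f,g,x)$ have constant rank. The images $\mathcal X$ and $\mathcal Y$ of the first two are embedded manifolds.

Every minimizer satisfies $u=-\nabla_\xi\mathcal V$. So it is unique, and the Jacobian $u_\xi$ is symmetric.

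Let $\mathcal M:=\{(P,w):w\in\hat E(P)\}$. Fix $(P,\xi)\in\Omega$, and let $\mathcal K$ be the contingent cone to $\mathcal M$ at $(P,w(P,\xi))$. The function $t-\xi\cdot u-\mathcal V(\cdot,\xi)$ is nonnegative on $\mathcal M$ and vanishes at this point. Hence its derivative
$$\Gamma_\xi(\dot P,\dot w):=\dot t-\xi\cdot\dot u-\nabla_P\mathcal V(P,\xi)\cdot\dot P$$
is nonnegative on $\mathcal K$ and zero on the tangent space $T\mathcal X$. We claim that
$$\mathcal K\cap\ker\Gamma_\xi=T\mathcal X.\tag{5}$$

Let $(\dot P,\dot w)$ belong to the left side. The parameters $\xi'$ with $w(P,\xi')=w(P,\xi)$ form a manifold with tangent space $\ker u_\xi$. On it, $\Gamma_{\xi'}(\dot P,\dot w)$ is nonnegative and vanishes at $\xi$. Differentiation shows that $\dot u-u_P\dot P$ is orthogonal to $\ker u_\xi$, so it lies in the range of $u_\xi$. Thus some vector of $T\mathcal X$ has the components $\dot P$ and $\dot u$. Its last component is $\dot t$, because $\Gamma_\xi$ vanishes on both vectors. This proves (5). In particular, $\mathcal K\cap(-\mathcal K)=T\mathcal X$.

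*Step 3: Tangent vectors.* Let $\varphi(z)\in\mathbb R^{q+1}$ be polynomial of degree at most $N$, with $\varphi(y)=0$. Write $[\varphi]$ for the vector with $(\dot f,\dot g)=\varphi$ and all other components zero. Abbreviate $h=h(u,\cdot)$.

Let $\psi$ be smooth, and suppose that $\Delta(h+\varepsilon\psi)\ge0$ on a fixed neighborhood of $y$ for all small $\varepsilon>0$. If $\varphi$ has the 2-jet of $\psi$ at $y$ and vanishes at the other tight points, then $[\varphi]\in\mathcal K$.

Indeed, for $\eta>0$, the map $\varphi+\eta|z-y|^2\mathbf 1$ dominates $\psi$ near $y$ and is positive near the other tight points. Elsewhere $H$ is bounded away from zero. Adding a small positive multiple of this map to $(f,g)$ therefore preserves the feasibility of $w$. Let $\eta\to0$.

*Step 4: Every tight point $z\ne y$ is simple.* In this step the notation of Section 2 refers to $z$. Given any matrix $B$, choose $\varphi$ with zero 2-jet at $y$, zero values at all tight points, and derivative $B$ at $z$ in the active components. Step 3 with $\psi=0$ gives $\pm[\varphi]\in\mathcal K$. So $[\varphi]$ is the velocity of a curve in $\mathcal X$.

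Let $\dot z$ be the velocity of the tight point along this curve. Since $I$ and $\rho$ are constant,
$$A\dot z=0,\qquad\lambda^TBd=-\lambda\cdot Q(\dot z,d)\quad(\lambda\in L,\ d\in D).$$
Hence $\dot z\mapsto Q(\dot z,\cdot)$ maps $\ker A$ onto the space of bilinear forms on $L\times D$. Consequently,
$$\dim L\cdot\dim D\le\dim\ker A\le\dim D.$$
Since $L\ne\{0\}$, we get $\ker A=D$, and so $I_+=I$ by Proposition 2.1(b). If $\dim L=1$, then $\lambda^*\cdot Q$ is nonsingular on $D$. It is positive definite there by Proposition 2.2(a), so $z$ is simple.

Suppose that $\dim L\ge2$. Then $D=C=\{0\}$, so $H$ grows linearly at $z$. Choose $e\in L\setminus\{0\}$ orthogonal to $\lambda^*$. Take $\varphi$ with zero 2-jet at $y$, value $e$ at $z$, and value zero at the other tight points.

Near $z$, all components of $h\pm\varepsilon\varphi+\varepsilon\eta|\cdot-y|^2\mathbf 1$ can be negative only within distance $O(\varepsilon)$. There the product of this vector with $\lambda^*$ equals $\varepsilon\eta|z-y|^2+O(\varepsilon^2)>0$. As in Step 3, $\pm[\varphi]\in\mathcal K$. Constancy of $I$ now gives $e+A\dot z=0$. This is impossible, since $L$ is orthogonal to the range of $A$.

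*Step 5: At $y$, one has $\sigma>0$ on $C\setminus\{0\}$.* Suppose that $d\in C\setminus\{0\}$ and $\sigma(d)\le0$.

First assume that $a_jd<0$ for some $j\in I$. Put $l(z):=d\cdot(z-y)$ and $\psi:=(\pm l-\eta)h_j\mathbf 1$, with $\eta>0$. Where $|l|<\eta$, and for small $\varepsilon$, the inequality $h+\varepsilon\psi<0$ implies $h_j<0$ and then $h<0$. So Step 3 applies. Letting $\eta\to0$, we obtain $[\varphi]\in T\mathcal X$ for a polynomial $\varphi$ with the 2-jet of $lh_j\mathbf 1$.

For fixed $d$ and $j$, this argument applies at every point of $\mathcal X$. Thus $\mathcal Y$ is everywhere tangent to the vector field
$$\dot A=0,\qquad\dot Q(e)=2(d\cdot e)(a_je)\mathbf 1,$$
and it contains its integral curves for small times. Along the curve through our pair, $A$ is fixed and $\sigma(d)$ becomes negative. This contradicts Proposition 2.2(a).

Now assume that $Ad=0$. By Proposition 2.1(a), there is $d'$ with $Ad'+Q(d)\le0$. So $H(y+sd+\frac12s^2d')\le O(|s|^3)$ for both signs of $s$.

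Let $l$ be any linear form with $l(d)\ne0$. Put $\omega(z):=l(z-y)+M_1|z-y|^2$, with $M_1>0$ so large that $\omega>0$ at the other tight points. Let $z_\varepsilon$ minimize $H+\varepsilon\omega$ on $\Theta$, with value $-\mu_\varepsilon$. Taking $s$ to be a large multiple of $\varepsilon$ of suitable sign shows that $\mu_\varepsilon/\varepsilon^2\to\infty$. Moreover, $z_\varepsilon\to y$ and $\mu_\varepsilon\le-\varepsilon l(z_\varepsilon-y)$. Therefore
$$l(z_\varepsilon-y)<0,\qquad\varepsilon+\mu_\varepsilon=o(|z_\varepsilon-y|).$$

Replace $f$ by $f+\varepsilon\omega$ and each $g_s$ by $g_s+\varepsilon\omega+\mu_\varepsilon$. Then $g(x,z_\varepsilon)\le0$, and the new function $H$ at $(x,z_\varepsilon)$ dominates $H+\varepsilon\omega+\mu_\varepsilon\ge0$. Shift $F$ and $G$ by constants so that they take their old values at $(x,z_\varepsilon)$. This produces a point of $\mathcal M$.

For $e\in\mathbb R^{n_2}$, let $\langle e\rangle$ be the vector with $\dot y=e$, constant $\dot F=-\nabla_yF(u)e$ and $\dot G=-\nabla_yG(u)e$, and all other components zero. Passing to the limit gives a unit vector $e$ with $\langle e\rangle\in\mathcal K$ and $l(e)\le0$. By compactness, such a vector exists for every linear form $l$. Choose $l=\Gamma_\xi\langle\cdot\rangle$. Then $\langle e\rangle\in T\mathcal X$ by (5).

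By the constant rank assumption, $\mathcal X$ contains a compact arc on which $f$, $g$ and $x$ are fixed while $y$ moves. At the point of this arc with the largest value of $f$, all these points $y$ are tight. This contradicts Step 1, so (N1) is proved.

*Step 6: The remaining conditions.* Regard $\Phi$ as a function of $(P,w)$. Its derivative in $P$ is surjective, by interpolation. Locally $\mathcal X\subset\{\Phi=0\}\subset\mathcal M$, by Lemma 3.1(a). By (5), the two manifolds have the same tangent space, so they coincide locally. Since $\mathcal X$ projects submersively onto the data, the derivative of $\Phi$ in $w$ is surjective. This is (N2).

By interpolation again, $\{\Phi=0\}$ maps submersively to the manifold of pairs $(A,Q)$ with $\operatorname{rank}A_+=\rho$. So $\mathcal Y$ contains a typical pair, and all its pairs are typical. Lemma 3.3 and (5) now give (N3) for the objective $t-\xi\cdot u$.

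Finally, let $s$ be local coordinates on $\{\Phi(P,\cdot)=0\}$. For $\xi'$ near $\xi$, the minimizer $s(\xi')$ solves $\nabla t(s)=u'(s)^T\xi'$. Differentiating in $\xi'$ shows that the range of the Hessian of $t-\xi\cdot u$ contains the range of $u'(s)^T$. The map $u'(s)$ is injective, because $t=F_i(u)$ on the manifold for some $i$. The Hessian is therefore nonsingular, and it is positive semidefinite by minimality. This is (N4).

After the substitution $t\mapsto t-\xi\cdot u$, these are the required conditions for $P_\xi\in\mathcal U$. □

**Theorem 3.1** *There is a residual set of data in $\mathcal D$ for each of which $E=\operatorname{cl}\bar S$ and the following holds for a residual set of reference points $b$.*

*A point $\bar u\in E$ with $\bar x\in\operatorname{int}X$ is a local minimizer of $(\mathrm P_b)$ if and only if it is a nondegenerate stationary point for the objectives $F-b$. At every such point, $T^{Lin}=K(\hat E,\bar w)$.*

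*In particular, for such data and $n=1$, conditions (N1)–(N4) characterize the local solutions of (P) among the points of $\bar S$ with $\bar x\in\operatorname{int}X$.*

*Proof* We first show that $E=\operatorname{cl}\bar S$ generically; see [13] for a related result in semi-infinite programming. Let $U'\subset U$ be concentric rational balls, the smaller closed and the larger open. Emptiness of $E\cap U'$ is an open condition on the data.

If $(x,y)\in E\cap U'$, add $\varepsilon|z-y|^2$ to $f$, add $\varepsilon(|z-y|^2-\delta^2)$ to each $g_s$, and subtract $\varepsilon$ from each $G_j$. Now $y$ is strictly feasible at $x$, and every $z$ with $|z-y|\ge2\delta$ is infeasible or strictly worse. If $\delta$ is small, it follows that $\bar S\cap U\ne\emptyset$ for all data near the new data. So on an open dense set of data, either $E\cap U'=\emptyset$ or $\bar S\cap U\neq\emptyset$. Intersecting these sets proves the assertion.

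Next, take such balls with $\operatorname{cl}U\subset\operatorname{int}X\times\mathbb R^{n_2}$. We claim that, on an open dense set $\mathcal O_{U',U}$ of data, every minimizer of $\Delta\circ F$ over $E\cap U$ that lies in $U'$ is a nondegenerate stationary point with a typical pair.

Append an upper level constraint $G_{p+1}$ that is negative on $U'$ and positive outside $U$. Approximate the augmented data by polynomial data as in Lemma 3.4, preserving these signs. If the augmented feasible set is empty, it stays empty for nearby data. Otherwise, the optimal value is upper semicontinuous at these data by Lemma 3.2. By closedness of $E$, global minimizers for nearby data then converge to the unique minimizer. By Lemma 3.2 again, they are nondegenerate stationary points, and their pairs remain typical.

A minimizer over $E\cap U$ lying in $U'$ solves the augmented problem, and $G_{p+1}$ is inactive there. This proves the claim.

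Now require also that $(F-b,G,f,g)\in\mathcal O_{U',U}$ for all such balls and all rational $b$. This defines a residual set of data. For each of them, the set of $b$ for which all these inclusions hold is a dense $G_\delta$. Every local minimizer lies in some $U'$ and minimizes over $E\cap U$. This proves necessity. Lemma 3.2 gives sufficiency, and Lemma 3.3 gives the cone. Finally, $E=\operatorname{cl}\bar S$ implies that a point of $\bar S$ is a local minimizer over $\bar S$ iff it is one over $E$. □

*Remark 3.1* For these data, a local weak efficient solution $\bar u$ of (P) solves $(\mathrm P_b)$ locally for $b=F(\bar u)$. When $n\ge2$, this $b$ may be exceptional. Suppose, however, that $F(u)\le F(\bar u)$ has no other solution in $E$ near $\bar u$. Minimizing over a small ball, with nonexceptional $b\to F(\bar u)$, then exhibits $\bar u$ as a limit of nondegenerate stationary points.

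We now write (N3) as a multiplier rule. Let $\mathcal L(u,\lambda):=\lambda_0f(u)+\sum_s\lambda_sg_s(u)$.

**Theorem 3.2** *Let $\bar u$ be a nondegenerate stationary point. There are unique numbers $\pi_i,\gamma_j,\beta_z,\alpha_s$ with $\sum_i\pi_i=1$, and a unique matrix $W\in L\otimes D$, such that at $\bar u$*
$$\sum_i\pi_i\nabla F_i+\sum_j\gamma_j\nabla G_j=\sum_z\beta_z\nabla m_z+\sum_s\alpha_s\nabla g_s+\nabla\langle W,A(\cdot)\rangle.\tag{6}$$
*The sums run over the active indices and the tight points $z\ne\bar y$. Moreover:*

(a) *All $\pi_i,\gamma_j,\beta_z$ are positive, and $\alpha\cdot v+\langle W,B\rangle\ge0$ on $\mathcal T(A,Q)$.*

(b) *$W$ lies in the convex cone generated by the matrices $\lambda d^T$ with $\lambda\in\Lambda$ and $d\in C$.*

(c) *For some $\kappa$ with $\kappa(\kappa-1)\le n_1$, the last term of (6) equals $\sum_{j=1}^\kappa\nabla\big(\nabla_y\mathcal L(\cdot,\lambda^j)\cdot d^j\big)$, where $\lambda^j\in\Lambda$ and $d^j\in D$.*

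*Proof* By (N2) and (N3), $\dot t$ is a unique linear function of $\Phi'(\bar w)\dot w$. This gives (6), and the second part of (N3) gives (a).

If $\lambda^TBd\ge0$ on $\Lambda\times C$, then $(0,B)\in\mathcal T(A,Q)$, so $\langle W,B\rangle\ge0$. The cone in (b) is finitely generated, so Farkas' lemma gives (b).

Let $\ell=\dim L$ and $k=\dim D$. Then $|I|\ge\rho+\ell$ and $n_2=\rho+k$. Counting the components of $\Phi$ in (N2) gives $\rho+\ell+\ell k\le n_1+n_2+1$, that is,
$$(\ell-1)(k+1)\le n_1.$$
A basis of $L$ chosen in $\Lambda$ represents $W$ with $\ell$ terms. Alternatively, expand $W$ in a basis of $D$, add a large multiple of $\lambda^*$ to each coefficient, and compensate by one further term. After normalization, this represents $W$ with $k+1$ terms. Take $\kappa=\min\{\ell,k+1\}$. □

## 4 Failure of the Classical Conditions

The bound in Theorem 3.2(c) has the right order of magnitude.

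**Theorem 4.1** *For every $\kappa\ge2$, there are dimensions with $n=1$, $p=0$ and $n_1\le13\kappa^2$, and a nonempty open subset of $\mathcal D$, with the following property. Each problem in it has a strict local solution $\bar u$ such that $S(\bar x)=\{\bar y\}$, the follower satisfies the Mangasarian–Fromovitz condition at $\bar y$, and the equation*
$$\nabla F(\bar u)=\sum_{s\in I\setminus\{0\}}\alpha_s\nabla g_s(\bar u)+\sum_{j=1}^{\kappa-1}\nabla\big(\nabla_y\mathcal L(\cdot,\lambda^j)\cdot d^j\big)(\bar u)\tag{7}$$
*has no solution with $\alpha_s\in\mathbb R$, $\lambda^j\in\Lambda$, and $\nabla_yg_s(\bar u)\cdot d^j=0$ whenever $\lambda^j_s>0$.*

*Proof* We first construct quadratic forms, and then the problem.

*Step 1: The forms.* Choose a prime $k$ with $6\kappa<k<12\kappa$. On $\mathbb Z_k$, join $i$ to $i+\kappa+j$ by an edge of color $j$, for $j=1,\dots,\kappa$. No signed sum of three numbers in $\{\kappa+1,\dots,2\kappa\}$ is divisible by $k$, so this graph has no triangle. Each color class is a Hamiltonian cycle of odd length. Hence its *edge vectors* $e_i+e_l$ form a basis of $\mathbb R^k$.

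The Motzkin–Straus theorem [20] states that $4\sum_{\text{edges}}d_id_l\le(\sum_id_i)^2$ for $d\ge0$ and any triangle-free graph. So the form
$$q_0(d):=\Big(\sum_id_i\Big)^2-4\sum_{\text{edges}}d_id_l+\sum_{\text{non-edges}}d_id_l$$
is nonnegative on $\mathbb R^k_+$. A zero must be supported on a clique, so the zeros are exactly the nonnegative multiples of edge vectors. Put
$$q_j(d):=\delta|d|^2+Mq_0(d)-\sum_{\text{edges not of color }j}d_id_l.$$
At an edge vector of color $j$, we have $q_j=2\delta$ and $q_{j'}=2\delta-1$ for the other colors $j'$. For any $\delta\in(0,\frac14)$, compactness gives $M$ such that $\max_{1\le j\le\kappa}q_j>0$ on $\mathbb R^k_+\setminus\{0\}$.

Let $\mathcal T_0$ be the closed cone of $\kappa\times k$ matrices $Z$, with rows $Z_j$, such that
$$\max_{1\le j\le\kappa}\big(Z_jd+\tfrac12q_j(d)\big)\ge0\qquad\text{for all }d\ge0.$$
Let $Z\in\mathcal T_0$ have maximum norm 1, and let $e$ be an edge vector of color $j$. At $d=12e$, all terms with index $j'\ne j$ are negative. Hence $Z_je\ge-12\delta$.

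These $\kappa k$ numbers $Z_je$ are linear coordinates for $Z$. Their absolute values therefore sum to at least some $c_0>0$ that does not depend on $\delta$ or $M$. Their sum is at least $c_0-24\delta\kappa k$, which is positive for small $\delta$. So some linear form $\langle W_0,Z\rangle$ is positive on $\mathcal T_0\setminus\{0\}$. After a small perturbation, $W_0$ has rank $\kappa$.

*Step 2: The problem.* Let $y=(\zeta,\tau)\in\mathbb R^k\times\mathbb R$ and $x=(Z,\theta_2,\dots,\theta_\kappa)$, and put $\theta_1:=0$. Then $n_1=\kappa k+\kappa-1\le13\kappa^2$. Let $X$ and $\Theta$ be balls of radius 2 around the origin. The follower minimizes $f=\tau$ subject to $|y|^2-1\le0$ and
$$g_j=Z_j\zeta+\tfrac12q_j(\zeta)+\theta_j-\tau\le0\quad(1\le j\le\kappa),\qquad g_{\kappa+i}=-\zeta_i\le0\quad(1\le i\le k).$$

At $u=0$, the only tight point is $0$. We have $I_+=\{0,\dots,\kappa\}$, $\rho=1$ and $C=\mathbb R^k_+\times\{0\}$, and (N1) holds. The direction $(\mathbf 1,1)$ verifies the Mangasarian–Fromovitz condition. For any $F$, the derivative $\Phi'$ is bijective: $\dot\zeta$ controls the bound constraints, $(\dot\tau,\dot\theta)$ controls $g_1,\dots,g_\kappa$, $\dot Z$ controls $R$, and $\dot t$ controls $F-t$.

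If $\dot w\in T^{Lin}$ has $v=0$, then $\dot\zeta,\dot\tau,\dot\theta$ vanish and $\dot Z\in\mathcal T_0$. The cone $T^{Lin}$ is closed by Lemma 3.1(b), and $v\le0$ on it. So, for large $M_2$, the objective
$$F:=\langle W_0,Z\rangle-M_2\sum_{s=1}^{\kappa+k}g_s$$
satisfies (N3). Condition (N4) is void. Comparing $Z$-derivatives in (6) shows that $W$ contains $W_0$ as a block, so $\operatorname{rank}W\ge\kappa$.

By Lemma 3.2, every nearby problem has a nearby nondegenerate stationary point $\bar u$ with a single tight point. Hence $S(\bar x)=\{\bar y\}$, and $\bar u$ is a strict local solution of (P). By (N2) and the convergence of $L$ and $D$, its matrix $W$ is close to the original one and still has rank at least $\kappa$.

Suppose that (7) holds. The matrix $A_+$ has rank one and no zero row, so the conditions on $d^j$ imply $d^j\in D$. Uniqueness in Theorem 3.2 gives $W=\sum_{j<\kappa}\lambda^j(d^j)^T$, a contradiction. □

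*Remark 4.1* For $\kappa=2$, equation (7) is weak stationarity for the KKT reformulation, with any choice of the follower's multiplier. Adding the follower's value function $V$, as in the combined program, does not help. By [12], at these points every Clarke subgradient of $V$ has the form $\nabla_x\mathcal L(\bar u,\lambda)/\lambda_0$ with $\lambda\in\Lambda$. Every subgradient of $f-V$ then equals $-\sum_s(\lambda_s/\lambda_0)\nabla g_s(\bar u)$, and such terms are already present in (7).

The genericity theorem of [17] fails as soon as the leader has two variables.

**Theorem 4.2** *For $n=1$, $n_1=n_2=2$, $p=0$ and $q=3$, there is a nonempty open subset of $\mathcal D$ in which the combined program is not partially calm at some strict local solution $\bar u$. That is, for no $\mu\ge0$ does $\bar u$ locally minimize $F+\mu(f-V)$ over the follower's KKT points.*

*Proof* With $X$ and $\Theta$ of radius 2 around the origin, take
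$$f=\tfrac12(y_1^2+y_2^2)+2y_1y_2+x\cdot y,\qquad g=(-y_1,-y_2,|y|^2-1).$$
Put $a:=\nabla_yf$ and $F:=2(a_1+a_2)-y_1-y_2$. At the origin, the only tight point is $0$, $I_+=\{0\}$, and (N1) holds. The map $\Phi=(F-t,-y,a)$ has a bijective derivative.

On $T^{Lin}$ we have $\dot y\ge0$, and (1) reads
$$\dot a\cdot d+\tfrac12|d|^2+2d_1d_2\ge0\qquad\text{for all }d\ge-\dot y.$$
Small $d$ give $\dot a\ge0$ and $\dot a\cdot\dot y=0$. If $\dot y_1>0$, the choice $d=\dot y_1(-1,1)$ gives $\dot a_2\ge\dot y_1$, and similarly with the indices exchanged. Hence $\dot a_1+\dot a_2\ge\dot y_1+\dot y_2$, and the origin is a nondegenerate stationary point. Also, $\dot x=0$ implies $\dot y=0$ on $T^{Lin}$. By Lemmas 3.1 and 3.2, both facts persist at a nearby strict local solution $\bar u$ of every nearby problem.

For such a problem, the equations $g_1=g_2=-s$ and $\nabla_yf=0$ define a curve $u_s$ of KKT points, $s\ge0$, starting at $\bar u$. The derivative of $F$ along it is close to $-2$.

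Let $z_s\in S(x_s)$. Every cluster point of $z_s$ as $s\to0$ is tight, so $z_s\to\bar y$. Since $\dot x=0$ implies $\dot y=0$ on $T^{Lin}$, Lemma 3.1(c) gives $|z_s-\bar y|=O(s)$. As $\nabla_yf(u_s)=0$, it follows that $f(u_s)-V(x_s)=O(s^2)$. So the penalized objective at $u_s$ is below $F(\bar u)$ for small $s>0$, whatever $\mu$ is. □

## 5 Conclusions

For generic smooth bilevel problems with bounded lower level feasible sets, conditions (N1)–(N4) characterize local optimality in every dimension, and no constraint qualification has to be assumed. The follower may still have many multipliers at a solution, and the leader's multiplier rule may need of order $\sqrt{n_1}$ of them at once. For this reason, the usual rules for the KKT reformulation and the combined program fail on open sets of problems.

Three limitations remain. Condition (1) involves a nonconvex quadratic problem, so we make no claim that it is cheap to check. For several objectives, the exceptional reference points are not covered. Finally, our data are of class $C^3$ at least, whereas those of [11] are only locally Lipschitz.

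## References

1. Allende, G.B., Still, G.: Solving bilevel programs with the KKT-approach. Math. Program. **138**, 309–332 (2013)
2. Bai, K., Yao, W., Ye, J.J., Zhang, J.: Directional first order approach for a class of bilevel programs. arXiv:2602.22573 (2026)
3. Bochnak, J., Coste, M., Roy, M.-F.: Real Algebraic Geometry. Springer, Berlin (1998)
4. Bolte, J., Daniilidis, A., Lewis, A.S.: Generic optimality conditions for semialgebraic convex programs. Math. Oper. Res. **36**, 55–70 (2011)
5. Bolte, J., Le, Q.-T., Pauwels, E., Vaiter, S.: Geometric and computational hardness of bilevel programming. arXiv:2407.12372 (2024)
6. Bonnans, J.F., Shapiro, A.: Perturbation Analysis of Optimization Problems. Springer, New York (2000)
7. Bressan, A., Jiang, Y.: On the generic structure and stability of Stackelberg equilibria. J. Optim. Theory Appl. **183**, 840–880 (2019)
8. Dempe, S.: A necessary and a sufficient optimality condition for bilevel programming problems. Optimization **25**, 341–354 (1992)
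9. Drusvyatskiy, D., Ioffe, A.D., Lewis, A.S.: Generic minimizing behavior in semialgebraic optimization. SIAM J. Optim. **26**, 513–534 (2016)
10. Fiacco, A.V.: Introduction to Sensitivity and Stability Analysis in Nonlinear Programming. Academic Press, New York (1983)
11. Gadhi, N., Dempe, S.: Necessary optimality conditions and a new approach to multiobjective bilevel optimization problems. J. Optim. Theory Appl. **155**, 100–114 (2012)
12. Gauvin, J., Dubeau, F.: Differential properties of the marginal function in mathematical programming. Math. Program. Stud. **19**, 101–119 (1982)
13. Günzel, H., Jongen, H.Th., Stein, O.: On the closure of the feasible set in generalized semi-infinite programming. Cent. Eur. J. Oper. Res. **15**, 271–280 (2007)
14. Hiriart-Urruty, J.-B.: Tangent cones, generalized gradients and mathematical programming in Banach spaces. Math. Oper. Res. **4**, 79–97 (1979)
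15. Jiang, X., He, C., Hong, M., Zhang, S.: On the nature of regularity assumptions in bilevel optimization with constrained lower-level problem. arXiv:2605.14409 (2026)
16. Jongen, H.Th., Shikhman, V.: Bilevel optimization: on the structure of the feasible set. Math. Program. **136**, 65–89 (2012)
17. Ke, R., Yao, W., Ye, J.J., Zhang, J.: Generic property of the partial calmness condition for bilevel programming problems. SIAM J. Optim. **32**, 604–634 (2022)
18. Mangasarian, O.L.: Nonlinear Programming. McGraw-Hill, New York (1969)
19. Mirrlees, J.A.: The theory of moral hazard and unobservable behaviour: Part I. Rev. Econ. Stud. **66**, 3–21 (1999)
20. Motzkin, T.S., Straus, E.G.: Maxima for graphs and a new proof of a theorem of Turán. Can. J. Math. **17**, 533–540 (1965)
21. Shapiro, A.: Sensitivity analysis of nonlinear programs and differentiability properties of metric projections. SIAM J. Control Optim. **26**, 628–645 (1988)
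22. Ye, J.J., Zhu, D.L.: Optimality conditions for bilevel programming problems. Optimization **33**, 9–27 (1995)
23. Ye, J.J., Zhu, D.L.: New necessary optimality conditions for bilevel programs by combining the MPEC and value function approaches. SIAM J. Optim. **20**, 1885–1905 (2010)
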